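# On Measuring the Best Sample of a Hidden Permutation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hidden permutation of $n$ elements is observed through independent Mallows samples, one for each of the parameters $\beta_1\ge\dots\ge\beta_m$. Chierichetti, Dasgupta, Kumar, and Lattanzi estimated every parameter except the largest. We ask how far their result can be extended to $\beta_1$. Let $B$ be the Euclidean norm of the other parameters and let $\beta^\star=B^{2/3}+nB^2$. We show that if $\beta_1\gg\beta^\star$, then no test can tell whether the first sample contains any noise. Conversely, $\min(\beta_1,\beta^\star,1)$ can be estimated within a constant factor if $\min(\beta_1,1)\gg\beta_2+1/n$ and $B\gg n^{-3/2}$, provided that $m$ is bounded, or that $m\le 2^n$ and the other parameters are approximately known. For two unlabeled samples with known parameters, the same gap, and $\beta_2\le n^{-1/2}$, the value $\beta^\star$ is also the threshold for recognizing the better sample. As a result, improving one sample can make reconstruction worse by a polynomial factor.

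**Keywords and phrases** Mallows model, Parameter estimation, Reconstruction, Lower bounds

## 1 Introduction

A Mallows sample [12] is a noisy copy of a hidden permutation. When its parameter $\beta$ lies between $1/n$ and $1$, a typical element lands about $1/\beta$ places from its true position. Chierichetti, Dasgupta, Kumar, and Lattanzi [6] studied the setting in which every user has a personal parameter and supplies one ranking. Their reconstruction algorithm weights each user by an approximation of the parameter, capped at 1. To supply the weights, they estimate each parameter from the Kendall distance between the user's ranking and the nearest other ranking.

Their guarantee [6, Lemma 18] leaves out the user who deserves the most weight. Think of one professional critic among casual diners. The distance from the critic to any diner consists mostly of the diner's mistakes. It is not clear that any method can measure errors much smaller than those of the rankings used to measure them.

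In this paper we find the limit of such measurements. Let $\beta_1\ge\dots\ge\beta_m$ and put
$$B=\Big(\sum_{u\ge2}\beta_u^2\Big)^{1/2},\qquad \beta^\star=B^{2/3}+nB^2 .$$
Our main result is a lower bound that holds for all $n$, $m$, and parameters (Theorem 15). If the hidden permutation is uniform and $\beta_1\ge\beta^\star$, then replacing the first sample by the hidden permutation changes the law of the samples by $O(\sqrt{\beta^\star/\beta_1})$ in total variation. Beyond a constant multiple of $\beta^\star$, therefore, $\beta_1$ cannot be estimated within any factor, even if all the other parameters are given.

We match this bound with a polynomial-time algorithm that estimates $\min(\beta_1,\beta^\star,1)$ within a constant factor (Theorem 11). The algorithm is told which sample to measure. It assumes that $m\le2^n$, that $\min(\beta_1,1)$ is a large multiple of $\beta_2+1/n$, and that $B$ is a large multiple of $n^{-3/2}$. For bounded $m$ it needs no information about the parameters. For general $m$, constant-factor approximations of $\beta_2,\dots,\beta_m$ suffice. Under these assumptions the threshold is $\Theta(B^{2/3})$ for $B\le n^{-3/4}$ and $\Theta(nB^2)$ for $n^{-3/4}\le B\le n^{-1/2}$. For instance, one ranking that misplaces elements by $\sqrt n$ can measure a ranking that misplaces them by a constant. We do not estimate parameters above 1, which the weights of [6] do not distinguish.

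Finally, we consider two samples whose parameters are known and have the gap above, but which arrive unlabeled. The better sample can be recognized if $\beta_1\ll\min(\beta^\star,1)$ and cannot be recognized if $\beta_1\gg\beta^\star$ (Theorems 17 and 18). Between these ranges the achievable Kendall error rises from $O(n/\beta_1)$ to $\Omega(n\min(n,1/\beta_2))$.

The two terms of $\beta^\star$ have different causes. The first arises because elements at the top of a ranking can be displaced in only one direction. The second comes from the exact swapping probability in [6]. Two elements at distance $k$ keep their order with bias about $\beta k/3+\beta/6$. The linear term cancels around a triangle and the constant term survives. A noisy sample thus remembers the cyclic order of three nearby elements with bias $\beta/6$, however close they are.

Earlier work on estimating the parameter mostly concerns other settings. Mukherjee [13] and Busa-Fekete et al. [3] estimate it from one sample when the center is known, and [3] also treats the case of enough samples to recover the center. Identity and uniformity tests for identically distributed samples appear in [4, 5]. Closest to us, after [6], are Collas and Irurozki [7], who separate experts from non-experts by their average Kendall distance to many other samples. With two samples these averages coincide. Jin [10] found the limiting empirical measure of a product of two Mallows permutations with parameters of order $1/n$. For $m=2$, our results concern when such a product is close in total variation to its noisier factor. We know of no earlier threshold for this question.

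The division of pairwise comparisons into a linear and a cyclic part is familiar from [9], and our search over scales is in the spirit of Lepski's method [11].

## 2 Preliminaries

For $\pi\in S_n$, the position of element $i$ is $\pi(i)$. We write $\kappa$ for the Kendall distance. The law $\mathcal M(\sigma,\beta)$ gives $\pi$ probability proportional to $e^{-\beta\kappa(\pi,\sigma)}$, and we omit $\sigma$ when it is the identity. The samples $\pi_u\sim\mathcal M(\sigma,\beta_u)$ are independent, and $\beta_1=\infty$ means that $\pi_1=\sigma$.

We often rename the elements so that $\pi_1$ is the identity, and call this the *frame* of $\pi_1$. In this frame $\sigma\sim\mathcal M(\beta_1)$, and given $\sigma$ the other samples are independent with laws $\mathcal M(\sigma,\beta_u)$.

The indicator of $p$ is $[p]$, the standard deviation of $X$ is $\operatorname{sd}X$, and $\|X\|_q=(E|X|^q)^{1/q}$. The symbol $\lesssim$ hides a constant, and $c$ denotes a small positive constant.

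▶ **Theorem 1** (Efron–Stein [2, Theorem 3.1]). *Let $Z$ be a square-integrable function of independent variables, and let $Z_i$ be its value after the $i$th variable is resampled. Then $\operatorname{Var}Z\le\sum_iE(Z-Z_i)_+^2$.*

For $\pi\sim\mathcal M(\beta)$ and $k\ge1$, the swapping probability is [6, Lemma 3]
$$s_{\beta,k}=\Pr[\pi(i)>\pi(i+k)]=\frac{k}{e^{\beta k}-1}-\frac{k+1}{e^{\beta(k+1)}-1}.$$
Put $g_\beta(k)=1-2s_{\beta,k}$ and extend $g_\beta$ to an odd function.

▶ **Lemma 2.** *For $k\ge1$ we have $s_{\beta,k}\lesssim e^{-\beta k/2}$, $\ 0\le g_\beta(k)\lesssim\beta k$, and $g_\beta(k)=\beta k/3+\beta/6+O(\beta^3k^3)$.*

**Proof.** The formula gives $g_\beta(k)=\int_k^{k+1}\gamma(\beta x)\,dx$, where $\gamma(y)=(\sinh y-y)/(\cosh y-1)$. For all $y>0$ we have $1-\gamma(y)\lesssim e^{-y/2}$, $\ 0\le\gamma(y)\lesssim y$, and $\gamma(y)=y/3+O(y^3)$. ◀

The *code* of $\pi$ consists of the numbers $V_i=\#\{k>i:\pi(k)<\pi(i)\}$. It determines $\pi$, since $\pi(i)$ is the $(V_i+1)$st position not used by $1,\dots,i-1$. The following facts are standard.

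▶ **Lemma 3.** *Let $\pi\sim\mathcal M(\beta)$.*

- **(F1)** *The $V_i$ are independent, $\Pr[V_i=v]\propto e^{-\beta v}$ on $\{0,\dots,n-i\}$, and $\kappa(\pi)=\sum_iV_i$.*
- **(F2)** *Given the sets of positions occupied by disjoint intervals of elements, the orders inside the intervals are independent with laws $\mathcal M(\beta)$.*
- **(F3)** *Exchanging two elements whose names, or whose positions, differ by $d$ changes the probability by a factor of at most $e^{2\beta d}$.*
- **(F4)** *$\Pr[|\pi(i)-i|>t]\le2e^{-\beta t}$.*
- **(F5)** *For each $x$, the events $y\in\{\pi(1),\dots,\pi(x)\}$, for $y\in[n]$, have pairwise nonpositive covariances.*

**Proof.** For (F1) see [8], and for (F4) see [1]. In (F2), $\kappa(\pi)$ is the sum of the inversion counts inside the intervals and a term that does not depend on these orders. In (F3), the number of inversions changes by less than $2d$. In (F5), a set $S$ of size $x$ has probability proportional to $\prod_{y\in S}e^{-\beta y}$. The claim is then Newton's inequality $e_xe_{x-2}\le e_{x-1}^2$ for the elementary symmetric polynomials of the other $n-2$ weights. ◀

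We need two consequences. Throughout, $L_0=\min(n,1/\beta_2)$.

▶ **Lemma 4.** *Let $\pi\sim\mathcal M(\beta)$ and $N(x,t)=\#\{j\le x:\pi(j)\le t\}$.*

*(i) If $\beta\le1$, then $\sum_t\operatorname{sd}N(x,t)\lesssim\beta^{-3/2}$ for every $x$.*

*(ii) We have $E\kappa(\pi)\le n\min(n,1/\beta)$. If $\beta\le\beta_2$ and $L_0$ exceeds a large constant, then $\Pr[\kappa(\pi)\le cnL_0]\le4^{-n}$.*

**Proof.** (i) For $t\ge x$, the variable $x-N(x,t)$ is a sum of indicators from (F5). For $t<x$, the variable $t-N(x,t)$ is a sum of their complements. In both cases the variance is at most the mean, which is $O(\beta^{-1}e^{-\beta|t-x|})$ by (F4).

(ii) The first claim follows from (F1). For $i\le n/2$, each value of $V_i$ has probability $O(1/L_0)$. Hence $Ee^{-V_i/(cL_0)}\lesssim c$ once $L_0\ge1/c$. By Markov's inequality, the probability in question is at most $e^nO(c)^{\lfloor n/2\rfloor}$. ◀

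## 3 Moving a Single Element

Both our upper and our lower bound apply Theorem 1 to the code. In this section we control the effect of changing one entry.

For a set $J$ of elements, call $j\notin J$ and $k\in J$ *$J$-neighbors* in $\pi$ if no element of $J$ lies between them. For $a\in\mathbb R^n$, let
$$M_\pi(a)=\max_t\Big|\sum_{j:\pi(j)\le t}a_j\Big|.$$

▶ **Lemma 5.** *Let $\pi'$ arise from $\pi$ by changing $V_i$, and put $\xi_j=[\pi'(j)<\pi'(i)]-[\pi(j)<\pi(i)]$. Then:*

*(i) $|\sum_ja_j\xi_j|\le2M_\pi(a)$ whenever $a_i=0$;*

*(ii) every pair that changes order and avoids $i$ has the form $j<i<k$, where $j,k$ are $\{i+1,\dots,n\}$-neighbors in $\pi$;*

*(iii) $\kappa(\pi,\pi')\le2|\pi(i)-\pi'(i)|$.*

**Proof.** Suppose that $\pi'(i)>\pi(i)$; the other case is symmetric. The elements $j<i$ stay in place. Each $k>i$ with position in $(\pi(i),\pi'(i)]$ moves to the preceding position of $\{\pi(i),\dots,\pi(n)\}$. So $i$ passes exactly the elements in this interval, and each $j<i$ in the interval is passed by one neighbor $k>i$. No other pair changes order. ◀

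The next two lemmas bound the contributions of (i) and (ii).

▶ **Lemma 6.** *If $\pi\sim\mathcal M(\sigma,\beta)$, $x\in[n]$, and $R\ge1$, then*
$$EM_\pi(a)^2\lesssim\Big(\sum_ja_j\Big)^2+(1+\beta^2R^3)\sum_ja_j^2\Big(1+\frac{|\sigma(j)-x|}R\Big)^5 .$$

**Proof.** First let $a$ have sum zero and be supported on $\ell$ elements that are consecutive in $\sigma$. If these elements were ordered by independent uniform variables $U_j\in[0,1]$, we would have $M_\pi(a)=\sup_z|\sum_ja_j([U_j\le z]-z)|$. Symmetrization, followed by the Lévy and Hoeffding inequalities for the random signs, would give $E\exp(cM_\pi(a)^2/\|a\|^2)\le2$.

By (F2), the actual order has law $\mathcal M(\beta)$ on $S_\ell$. Its Kullback–Leibler divergence from the uniform law is at most the symmetrized divergence, which is $\frac\beta2\sum_{i<j\le\ell}g_\beta(j-i)\lesssim\beta^2\ell^3$. The inequality $E_PX\le \mathrm{KL}(P\|P')+\ln E_{P'}e^X$ yields
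$$EM_\pi(a)^2\lesssim(1+\beta^2\ell^3)\|a\|^2. \tag{1}$$

For general $a$, let $W_h=\{j:|\sigma(j)-x|\le2^hR\}$ for $h\ge0$, with $W_{-1}=\emptyset$. Let $a^h$ be the restriction of $a$ to $W_h\setminus W_{h-1}$, let $t_h$ be its sum, and let $p$ be the uniform probability vector on $W_0$. Then
$$a=\Big(\sum_ja_j\Big)p+\sum_h(a^h-t_hp).$$
Since $|W_h|\lesssim2^h|W_0|$, we have $\|a^h-t_hp\|\lesssim2^{h/2}\|a^h\|$. By (1),
$$\|M_\pi(a^h-t_hp)\|_2\lesssim(1+\beta^2R^3)^{1/2}\,4^h\|a^h\|.$$
Now use $M_\pi(p)=1$, the triangle inequality, and $(\sum_h4^h\|a^h\|)^2\lesssim\sum_h2^{5h}\|a^h\|^2$. ◀

▶ **Lemma 7.** *Let $\pi\sim\mathcal M(\sigma,\beta)$, and suppose that $J$ contains a set $J_0$ of $\ell\ge1$ elements $h$ with $|\sigma(h)-x|\le2/\beta$. Fix a family of pairs $(j,k)$ with $j\notin J$ and $k\in J$. Put $\omega_j=e^{2\beta|\sigma(j)-x|}$, and let $S$ be the sum of $\omega_j\omega_k$ over the family. If $X$ pairs of the family are $J$-neighbors, then $EX^2\lesssim S/\ell+S^2/\ell^2$.*

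**Proof.** We may assume $\ell\ge8$. Let $\mathcal N_{jk}$ be the event that $j,k$ are $J$-neighbors. By (F3), exchanging an element $y$ with a member of $J_0$ changes probabilities by a factor $O(\omega_y)$.

Exchanging $k$ with $h\in J_0$ maps $\mathcal N_{jk}$ to $\mathcal N_{jh}$. In any permutation, at most two of the events $\mathcal N_{jh}$ hold. Summing over $h$ gives $\Pr[\mathcal N_{jk}]\lesssim\omega_k/\ell$.

Next consider $\mathcal N_{jk}\cap\mathcal N_{j'k'}$ for two different pairs, and take distinct $h,h'\in J_0\setminus\{k,k'\}$. If $k\ne k'$, exchange $k$ with $h$ and $k'$ with $h'$. Then $\mathcal N_{jh}\cap\mathcal N_{j'h'}$ holds, and a given permutation has this property for at most 4 choices of $(h,h')$. If $k=k'$, exchange $k$ with $h$ and $j'$ with $h'$. Then each of $h,h'$ is one of the two members of $J$ closest to $j$ on its side, which allows at most 16 choices. Summing over $(h,h')$ gives
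$$\Pr[\mathcal N_{jk}\cap\mathcal N_{j'k'}]\lesssim\omega_j\omega_k\omega_{j'}\omega_{k'}/\ell^2 .$$
The lemma follows by expanding $X^2$. ◀

## 4 Estimating the Largest Parameter

In this section we work in the frame of $\pi_1$. The algorithm uses a nonnegative unit vector $(\lambda_2,\dots,\lambda_m)$ and a constant $\alpha$ such that
$$A:=\sum_{u\ge2}\lambda_u\beta_u\ge B/\alpha. \tag{2}$$
Equal weights satisfy (2) with $\alpha=\min(\sqrt m,\beta_2/\beta_m)$. Weights proportional to $\alpha$-approximations $\hat\beta_u$ also satisfy it, since $\sum\hat\beta_u\beta_u\ge\alpha^{-1}\max(\sum\hat\beta_u^2,B^2)$.

Hidden constants in this section may depend on $\alpha$. We write $\beta=\beta_2$ and $w=\max(1,1/\beta_1)$. Note that $A\le B$ and $\beta\le\alpha A$.

For a scale $r$, let $I_1,I_2,\dots$ be consecutive blocks of $r$ elements, and define
$$Z(I,J)=\sum_{u\ge2}\lambda_u\sum_{i\in I,\,j\in J}\operatorname{sgn}(\pi_u(j)-\pi_u(i)).$$
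Divide the first $3q$ blocks, where $q=\lfloor n/3r\rfloor$, into *groups* $(I,I',I'')$ of three consecutive blocks. Our two statistics are
$$\mathrm{Edge}_r=\frac3{r^3}Z(I_1,I_2),\qquad \mathrm{Cyc}_r=\frac6{qr^2}\sum_{\text{groups}}\big(Z(I,I')+Z(I',I'')+Z(I'',I)\big).$$
At suitable scales both are close to $A$ when $r\gg w$. When $r\ll w$, the first drops to $A/2$ and the second to $0$.

In the next two lemmas, $R=\max(r,w)$ and we assume that $R\le cL_0$.

▶ **Lemma 8.** *$E\operatorname{Var}(\mathrm{Edge}_r\mid\sigma)\lesssim r^{-3}$ and $E\operatorname{Var}(\mathrm{Cyc}_r\mid\sigma)\lesssim(1+\beta^2R^3)/(nr)$.*

**Proof.** The samples are independent given $\sigma$ and $\|\lambda\|=1$, so it suffices to treat one sample $\pi=\pi_u$. Before normalization, either statistic is
$$T=\sum_{i<j}a_{ij}\operatorname{sgn}(\pi(j)-\pi(i)), \tag{3}$$
where $a$ is antisymmetric, has entries in $\{0,\pm1\}$, and vanishes for $|i-j|\ge3r$. Let $\nu$ be its number of nonzero rows.

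Append $\ell=\lceil1/\beta_u\rceil$ dummy elements to the end of $\sigma$. By (F2), this preserves the law of $T$. Apply Theorem 1 to the code of $\pi$, with the elements taken in the order $\sigma$. Entries of dummy elements do not affect $T$. By Lemma 5, the entry of an element $i$ with $\sigma(i)=x$ changes $T$ by at most $4M_\pi(a_{i\cdot})+2X_x$. Here $X_x$ is a count of neighbors, to which Lemma 7 applies with $J=\{k:\sigma(k)>x\}$ and
$$S_x=\sum_{a_{jk}\ne0}[\sigma(j)<x<\sigma(k)]\,e^{2\beta_u(\sigma(k)-\sigma(j))}.$$
A term is nonzero only if $|\sigma(j)-j|+|\sigma(k)-k|\ge|j-x|-3r$. By (F4) and $\beta R\le c$, its $L^2$ norm is $O(e^{-c|j-x|/R})$. Thus $\|S_x\|_2\lesssim rR$ and $\sum_x\|S_x\|_2\lesssim\nu rR$. It follows that
$$E\operatorname{Var}(T\mid\sigma)\lesssim\sum_iEM_\pi(a_{i\cdot})^2+\nu(\beta rR+\beta^2r^2R^2).$$
For $\mathrm{Edge}_r$ we have $\nu=2r$ and $M_\pi(a_{i\cdot})\le r$, so the bound is $O(r^3)$. For $\mathrm{Cyc}_r$ every row sums to zero. Lemma 6 and (F4) give $EM_\pi(a_{i\cdot})^2\lesssim r(1+\beta^2R^3)$, so the bound is $O(nr(1+\beta^2R^3))$. ◀

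▶ **Lemma 9.** *If $r\ge w$, then*
$$E|\mathrm{Edge}_r/A-1|\lesssim w/r+\beta^2r^2+(A^2r^3)^{-1/2}, \tag{4}$$
$$E|\mathrm{Cyc}_r/A-1|\lesssim w/r+\beta^2r^3+(1+\beta^2r^3)(A^2nr)^{-1/2}. \tag{5}$$
*If $r<w$, then*
$$E|\mathrm{Edge}_r/A-\tfrac12|\lesssim r/w+w/n+w^{3/2}/r^2+\beta^2w^3/r+(A^2r^3)^{-1/2}, \tag{6}$$
$$E|\mathrm{Cyc}_r/A|\lesssim(1+\beta^2w^3)\big(r/w+(r/n)^{1/2}+(A^2nr)^{-1/2}\big). \tag{7}$$

**Proof.** Lemma 8 accounts for the last term of each bound, so it remains to study the means given $\sigma$. By Lemma 2,
$$G(k):=\sum_{u\ge2}\lambda_ug_{\beta_u}(k)=\frac{Ak}3+\frac A6\operatorname{sgn}k+O(A\beta^2|k|^3).$$

*The edge statistic.* Let $W=r^{-2}(\sum_{j\in I_2}\sigma(j)-\sum_{i\in I_1}\sigma(i))$. By (F4),
$$E\big|E[\mathrm{Edge}_r\mid\sigma]/A-W\big|\lesssim1/r+\beta^2R^3/r,\qquad E|W-1|\lesssim w/r.$$
This proves (4).

Now let $r<w$, so that $w=1/\beta_1$. Counting the inversions at $i$ gives
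$$E\sigma(i)=i+\sum_{k=1}^{n-i}s_{\beta_1,k}-\sum_{k=1}^{i-1}s_{\beta_1,k}. \tag{8}$$
Hence, for $i<2r$,
$$E[\sigma(i+1)-\sigma(i)]=\tfrac12\big(g_{\beta_1}(i)+g_{\beta_1}(n-i)\big)=\tfrac12+O(r/w+w/n).$$
The mean $EW$ is an average of these increments. Moreover $\sum_{j\le x}\sigma(j)=\sum_{t=0}^{n-1}(x-N(x,t))$, with $N$ computed for $\sigma$. Lemma 4(i) therefore gives $\operatorname{sd}W\lesssim w^{3/2}/r^2$. Since $1/r\le w^{3/2}/r^2$, we obtain (6).

*The cycle statistic.* The mean $E[\mathrm{Cyc}_r\mid\sigma]$ is the average of $F(\sigma(i),\sigma(j),\sigma(k))$ over all groups and all $(i,j,k)\in I\times I'\times I''$, where
$$F(x,y,z)=6\big(G(y-x)+G(z-y)+G(x-z)\big).$$
The linear terms cancel. So $F$ equals $A$ times the sign of the ordering of $x,y,z$, up to an error $O(A\beta^2\operatorname{diam}\{x,y,z\}^3)$. If $r\ge w$, the expected fraction of triples that $\sigma$ reorders is $O(w^2/r^2)$ by Lemma 2. This proves (5).

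If $r<w$, condition on the set of positions that each group occupies in $\sigma$. Exchanging $i$ and $j$ negates $F$ and, by (F3), changes probabilities by a factor $1+O(r/w)$. The conditional mean of $F$ is thus at most $O(r/w)$ times that of $|F|$ in absolute value. The $q$ groups are conditionally independent by (F2), and $\|F\|_2\lesssim A(1+\beta^2w^3)$ for every triple. Hence the average has $L^2$ norm $O(A(1+\beta^2w^3)(r/w+q^{-1/2}))$. This proves (7). ◀

Fix a sufficiently large constant $Q$, put $K=Q^{20}$, and assume from now on in this section that
$$\min(\beta_1,1)\ge K(\beta_2+1/n). \tag{9}$$
In particular $L_0\ge Kw$. We next show that below the threshold, one of the statistics visibly drops at a scale comparable to $w$.

▶ **Lemma 10.** *If $\beta_1\le\min(\beta^\star,1)/K$, then there is a power of two $r\in[w/2Q^6,\,w/Q]$ for which one of the following holds. Both $r$ and the case are determined by $A$ and $w$.*

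- **(E)** *$A^2r^3\ge2Q$ and $E|\mathrm{Edge}_r/A-\frac12|\lesssim Q^{-1/2}$.*
- **(C)** *$A^2rw^2\le1/(2Q)$, $\ A^2nr\ge2Q$, $\ w^2\le n$, and $E|\mathrm{Cyc}_r/A|\lesssim Q^{-1/2}$.*

**Proof.** We have $w\ge K$, $\ \beta w\le1/K$, and $w/n\le1/K$. If $A^2w^3\ge16Q^4$, take $r\in(w/2Q,w/Q]$. Then (6) gives (E).

Otherwise take $r\in(w/2Q^6,w/Q^6]$, so that $A^2rw^2\le16/Q^2$. Since $\beta^\star w\ge K$ and $B^{2/3}w\le(16\alpha^2Q^4)^{1/3}\le K/2$, we have $nB^2w\ge K/2$. Hence $A^2nr\gtrsim Q^{14}$ and $w^2/n\lesssim Q^{-16}$. The right side of (7) is $O(Q^4\cdot Q^{-6})$, which gives (C). ◀

The algorithm is as follows. Its first step uses the nearest-neighbor distance of [6].

1. Let $L$ be the largest power of two that is at most $\min_{u\ge2}\kappa(\pi_1,\pi_u)/(Qn)$, and put $\hat A=\mathrm{Edge}_L$. If $L<1$ or $\hat A\le0$, fail.
2. For $r=1,2,4,\dots,L$, *examine* $\mathrm{Edge}_r$ if $\hat A^2r^3\ge Q$. Examine $\mathrm{Cyc}_r$ if $\hat A^2r^3\le1/Q$ and $\hat A^2nr\ge Q$. *Flag* $r$ if an examined statistic is below $3\hat A/4$.
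3. Output the minimum of $1$, of $\hat A^{2/3}+n\hat A^2$, and of $1/r$ over all flagged $r$.

▶ **Theorem 11** (Estimation). *For all $\alpha\ge1$ and $\delta>0$ there is a constant $K=Q^{20}$ with the following property. If (2) and (9) hold, $B\ge Kn^{-3/2}$, and $m\le2^n$, then with probability at least $1-\delta$ the output is within a factor $2K$ of $\min(\beta_1,\beta^\star,1)$.*

**Proof.** Each event below fails with probability $O(Q^{-1/2})$. By Lemma 4(ii), a union bound over $u$, and the triangle and Markov inequalities, we may assume that $cL_0/Q\le L\le L_0/\sqrt Q$. Since $B^2L_0^3\ge\min(B^2n^3,1/\beta)\ge K$, this implies $L\ge Qw$ and $A^2L^3\ge Q$.

Consider the powers of two in $[Qw,L_0/\sqrt Q]$. Sum (4) over those with $A^2r^3\ge Q/2$. Sum (5) over those with $A^2r^3\le2/Q$ and $A^2nr\ge Q/2$. Both sums are bounded by geometric series of total $O(Q^{-1/2})$. So we may assume that all these statistics lie in $[0.9A,1.1A]$. Then $\hat A$ lies in this interval, and no $r\ge Qw$ is flagged. The output is therefore at least $\min(\beta_1,\beta^\star,1)/K$ and at most $2\min(\beta^\star,1)$.

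This suffices unless $\beta_1\le\min(\beta^\star,1)/K$. In that case the statistic of Lemma 10 is examined, and we may assume that it is at most $0.6A$. Its scale is then flagged, and the output is at most $2Q^6\beta_1$. ◀

## 5 Parameters that Cannot be Estimated

In this section we show that no statistic does substantially better than these two. We make no assumptions on $m$ or on the parameters, and all constants are absolute. We now write $w=1/\beta_1$.

Work in the frame of $\pi_1$ and let $Y=(\pi_2,\dots,\pi_m)$. Let $P_\sigma$ be the law of $Y$ given $\sigma$, and let $P$ be the average of $P_\sigma$ over $\sigma\sim\mathcal M(\beta_1)$. When $\beta_1=\infty$, the law of $Y$ is $P_{\mathrm{id}}$. The likelihood ratio is
$$f(Y)=\frac{P(Y)}{P_{\mathrm{id}}(Y)}=E_\sigma\prod_{u\ge2}e^{-\beta_uD_\sigma(\pi_u)},\qquad D_\sigma(\pi)=\sum_{j<k,\ \sigma(j)>\sigma(k)}\operatorname{sgn}(\pi(k)-\pi(j)),$$
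because $D_\sigma(\pi)=\kappa(\pi,\sigma)-\kappa(\pi)$.

For $u\ge2$ and $i<n$, let $U$ be an independent variable with the law of $V_i$ under $\mathcal M(\beta_u)$. Obtain $\pi_u'$ by replacing the $i$th entry of the code of $\pi_u$ with $U$, and put $\Delta_{u,i}=D_\sigma(\pi_u')-D_\sigma(\pi_u)$. Expectations and norms below refer to $\sigma\sim\mathcal M(\beta_1)$ and $Y\sim P_\sigma$.

▶ **Lemma 12.** $\ d_{\mathrm{TV}}(P,P_{\mathrm{id}})^2\le\sum_{u,i}\beta_u^2\,\big\|E[\Delta_{u,i}\mid Y,U]\big\|_2^2 .$

**Proof.** By Cauchy–Schwarz, the left side is at most $1-(E_{P_{\mathrm{id}}}\sqrt f)^2$, which is the variance of $\sqrt f$ under $P_{\mathrm{id}}$. Under $P_{\mathrm{id}}$ all code entries are independent. Let $Y'$ be $Y$ with $\pi_u$ replaced by $\pi'_u$. Applying Theorem 1 and absorbing a factor $f(Y)$ into the measure, we bound the variance by
$$\sum_{u,i}E\Big(1-\sqrt{f(Y')/f(Y)}\Big)_+^2 .$$
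By Bayes' rule and Jensen's inequality,
$$f(Y')/f(Y)=E[e^{-\beta_u\Delta_{u,i}}\mid Y,U]\ge e^{-\beta_uE[\Delta_{u,i}\mid Y,U]}.$$
Finally, $(1-e^{-z/2})_+\le|z|$. ◀

Write $\Delta_{u,i}=\Delta^{\mathrm{in}}_{u,i}+\Delta^{\mathrm{out}}_{u,i}$, where the first term comes from the pairs that contain $i$. In the next two lemmas we assume that $w$ exceeds a large constant $w_0$ and that $B^2w^3\le1$. In particular, $\beta_uw\le w^{-1/2}$ is small.

▶ **Lemma 13.** $\ \sum_i\|\Delta^{\mathrm{out}}_{u,i}\|_2^2\lesssim nw+w^3$.

**Proof.** Let $J=\{i+1,\dots,n\}$. By Lemma 5(ii), $|\Delta^{\mathrm{out}}_{u,i}|\le2X$, where $X$ counts the inversions $j<i<k$ of $\sigma$ that are $J$-neighbors in $\pi_u$. Given $\sigma$, we use Lemma 7 with
$$x=i,\qquad\ell=\min(n-i,\lfloor w^{3/2}\rfloor),\qquad J_0=\{i+1,\dots,i+\ell\}.$$
By Lemma 2, (F4), and Hölder's inequality, the term $[\sigma(j)>\sigma(k)]\,\omega_j\omega_k$ of $S$ has $L^4$ norm $O(e^{-c(k-j)/w})$. Hence $\|S\|_4\lesssim w\min(w,n-i)$.

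Since $1/\beta_u\ge w^{3/2}$, the hypothesis on $J_0$ fails with probability $O(w^{3/2}e^{-\sqrt w})$ by (F4). As $X\le S$, this event contributes $O(1)$ to $EX^2$. Therefore
$$EX^2\lesssim1+ES^2/\ell^2\lesssim w+w^2\min\Big(1,\frac w{n-i}\Big)^2 .$$
Summing over $i$ completes the proof. ◀

The term $\Delta^{\mathrm{in}}_{u,i}$ itself is typically of order $w$. We show that its conditional mean is only of order $\sqrt w$, except near the ends of the ranking.

▶ **Lemma 14.** $\ \sum_i\big\|E[\Delta^{\mathrm{in}}_{u,i}\mid Y,U]\big\|_2^2\lesssim nw+w^3$.

**Proof.** Put $d_j(\sigma)=[\sigma(j)<\sigma(i)]-[j<i]$, and let $\xi_j$ be as in Lemma 5 for $\pi_u$ and $\pi'_u$. Then $\Delta^{\mathrm{in}}_{u,i}=-2\sum_jd_j\xi_j$, and $\xi$ is a function of $(Y,U)$.

Let $\mathcal G$ consist of all entries of the code of $\sigma$ except the $i$th. Revealing $\mathcal G$ can only increase the norm of the conditional expectation. With $a_j=E[d_j\mid\mathcal G]$, we have
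$$E\Big[\sum_jd_j\xi_j\,\Big|\,\mathcal G,Y,U\Big]=\sum_ja_j\xi_j+\phi,\qquad\phi=E\Big[\sum_j(d_j-a_j)\xi_j\,\Big|\,\mathcal G,Y,U\Big].$$

*The term $\phi$.* Let $\sigma'$ arise from $\sigma$ by independently resampling the $i$th code entry. The pair $(\sigma,\sigma')$ is exchangeable and its members share $\mathcal G$. Hence
$$\|\phi\|_2^2=E\Big[\phi\sum_j(d_j(\sigma)-d_j(\sigma'))\xi_j\Big]=E_{\sigma,\sigma',U}\sum_Y\big(P_\sigma(Y)-P_{\sigma'}(Y)\big)\,\phi\sum_jd_j(\sigma)\xi_j .$$
Let $H=\sum_j|d_j(\sigma)|$ and $h^2=\sum_Y(\sqrt{P_\sigma(Y)}-\sqrt{P_{\sigma'}(Y)})^2$. By Cauchy–Schwarz, the sum over $Y$ is at most $Hh\,(2\sum_Y(P_\sigma+P_{\sigma'})\phi^2)^{1/2}$. A second application gives $\|\phi\|_2\le2\|Hh\|_2$.

For the sample $\pi_v$, the likelihood ratio between the centers $\sigma$ and $\sigma'$ lies within $e^{\pm\beta_v\kappa(\sigma,\sigma')}$. Squared Hellinger distance is subadditive over independent samples. So, by Lemma 5(iii),
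$$h\le B\kappa(\sigma,\sigma')\le2B|\sigma(i)-\sigma'(i)|.$$
Also $\|H\|_4\le\sum_{j\ne i}s_{\beta_1,|i-j|}^{1/4}\lesssim w$. With (F4) we obtain
$$\|\phi\|_2^2\lesssim B^2w^4\le w. \tag{10}$$

*The term $\sum_ja_j\xi_j$.* Its absolute value is at most $2M_{\pi_u}(a)$. Given $\sigma$, the vector $a$ is fixed, so Lemma 6 applies with $x=i$ and $R=w$. We have $Ea_j^4\le E|d_j|\lesssim e^{-|i-j|/2w}$. By Cauchy–Schwarz and (F4), the weighted sum of squares in Lemma 6 has mean $O(w)$. Since $\sum_jd_j=\sigma(i)-i$,
$$\Big\|\sum_ja_j\xi_j\Big\|_2^2\lesssim w+E\mu_i^2,\qquad\mu_i=E[\sigma(i)\mid\mathcal G]-i. \tag{11}$$

It remains to bound $\sum_iE\mu_i^2$. By (F4), the indices with $n-i<w$ contribute $O(w^3)$. By (8), $|E\mu_i|\lesssim we^{-\min(i-1,n-i)/2w}$, so the squared means also contribute $O(w^3)$.

Now let $n-i\ge w$, and compute $V_i$ and $N$ for $\sigma$. We have $\sigma(i)>t$ exactly when $V_i\ge t-N(i-1,t)$. Thus
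$$\mu_i+i=\sum_{t=0}^{n-1}\psi\big(t-N(i-1,t)\big),\qquad\psi(v)=\Pr[V_i\ge v].$$
By (F1), $\psi$ is $O(1/w)$-Lipschitz. Lemma 4(i) gives $\operatorname{sd}\mu_i\lesssim w^{-1}w^{3/2}=\sqrt w$. Hence $\sum_iE\mu_i^2\lesssim nw+w^3$, and the lemma follows from (10) and (11). ◀

▶ **Theorem 15** (Indistinguishability). *Let $\sigma$ be uniform in $S_n$, fix any $\beta_2,\dots,\beta_m$, and let $\mathcal P_{\beta_1}$ be the law of $(\pi_1,\dots,\pi_m)$. Then*
$$d_{\mathrm{TV}}(\mathcal P_{\beta_1},\mathcal P_\infty)^2\lesssim\frac{nB^2}{\beta_1}+\frac{B^2}{\beta_1^3}.$$

**Proof.** The sample $\pi_1$ is uniform and independent of the other samples written in its frame. So the distance equals $d_{\mathrm{TV}}(P,P_{\mathrm{id}})$. We may assume that $B^2w^3\le1$, since otherwise the bound is trivial. If $w>w_0$, combine Lemmas 12–14.

If $w\le w_0$, note that only inversions $(j,k)$ of $\sigma$ with $j\le i\le k$ contribute to $\Delta_{u,i}$. Hence
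$$\|\Delta_{u,i}\|_2\le2\sum_{d\ge1}(d+1)s_{\beta_1,d}^{1/2}\lesssim e^{-\beta_1/4}\lesssim\sqrt w,$$
and Lemma 12 gives the bound $O(B^2nw)$. ◀

▶ **Corollary 16.** *There is an absolute constant $K_0$ such that, for every $F\ge1$, no algorithm estimates $\beta_1$ within a factor $F$ with probability $2/3$ for all $\sigma$ and all $\beta_1\ge K_0\beta^\star$. This holds even if $\beta_2,\dots,\beta_m$ are given.*

**Proof.** Take two such values of $\beta_1$ whose ratio exceeds $F^2$. By Theorem 15, both laws are within $O(K_0^{-1/2})$ of $\mathcal P_\infty$. No output is correct for both. ◀

## 6 Reconstruction from Two Samples

We now turn to the effect of the threshold on reconstruction. Let $m=2$, so that $B=\beta_2$. The algorithm knows the values $\beta_1$ and $\beta_2$ but receives the two samples in random order.

▶ **Theorem 17.** *For every $\delta>0$ and every sufficiently large constant $K$, the following holds. If (9) holds and $\beta_1\le\min(\beta^\star,1)/K$, then with probability at least $1-\delta$ a polynomial-time algorithm identifies $\pi_1$ and so attains Kendall error $O(n/(\delta\beta_1))$.*

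**Proof.** We use the notation of Section 4, with $A=\beta=\beta_2$. Take the scale and the statistic from Lemma 10, and compute the statistic in the frame of the sample received first. Declare that sample to be $\pi_1$ if the value is below $3\beta/4$. If it is $\pi_1$, the answer is correct with probability $1-O(Q^{-1/2})$ by Lemma 10.

It remains to work in the frame of $\pi_2$. Here $\sigma\sim\mathcal M(\beta)$ and $\pi_1=\rho\circ\sigma$, where $\rho\sim\mathcal M(\beta_1)$ is independent of $\sigma$. Let $\bar T(\pi)$ be the normalized statistic evaluated on $\pi$, with coefficients $a_{ij}$ as in (3). In case (E), regard $I_1\cup I_2$ as the only group. Let $\mathcal F$ consist of $\rho$ and the sets $\sigma(\Gamma)$ for all groups $\Gamma$. We claim that
$$E|\bar T(\pi_1)/\beta-1|\lesssim Q^{-1/2}. \tag{12}$$

*The conditional mean.* By (F2) and Lemma 2, $E[\bar T(\sigma)\mid\mathcal F]/\beta$ is $1+O(1/r+\beta^2r^2)$ in case (E) and $1+O(\beta^2r^3)$ in case (C). Both are $1+O(1/Q)$.

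Passing from $\sigma$ to $\pi_1$ adds $-2a_{\sigma^{-1}(x),\sigma^{-1}(y)}$ to (3) for each pair $x<y$ in a set $\sigma(\Gamma)$ that $\rho$ inverts. Exchanging the elements at $x$ and $y$ negates this term. By (F2) and (F3), its conditional mean is $O(\beta(1+z))$, where $z$ members of $\sigma(\Gamma)$ lie between $x$ and $y$.

For distinct $i,j,k\in\Gamma$ we have
$$\Pr[|\sigma(j)-\sigma(i)|\le t]\lesssim\frac t{L_0},\qquad\Pr\big[|\sigma(j)-\sigma(i)|\le t,\ |\sigma(k)-\sigma(i)|\le t\big]\lesssim\frac{t^2}{L_0^2}.$$
Indeed, $j$ and $k$ can each be exchanged with $\Omega(L_0)$ elements at a constant cost in probability, while at most $2t$ elements lie within $t$ places of $i$. The permutation $\rho$ inverts $x,y$ with probability $O(e^{-(y-x)/2w})$. So the change in the conditional mean of (3) has $L^1$ norm
$$O\big(\beta r^2w/L_0+\beta r^3w^2/L_0^2\big)$$
per group. After normalization and division by $\beta$, the total is $O(w/L_0)$ in case (E) and $O(w/L_0+rw^2/L_0^2)$ in case (C). Both are $O(1/Q)$, since in case (C) we have $rw^2/L_0^2\le\beta^2rw^2+r/n$.

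*The conditional variance.* In case (E), the sum (3) is a constant minus twice the sum, over $x\in\sigma(I_1)$, of the rank of $\rho(x)$ in $\rho(\sigma(\Gamma))$. These ranks lie in $[1,2r]$ and are determined by $\mathcal F$. By (F2) and (F5) the variance is $O(r^3)$. So $\operatorname{Var}(\bar T(\pi_1)\mid\mathcal F)\lesssim r^{-3}\le\beta^2/Q$.

In case (C), the groups contribute independent terms $T_\Gamma$ to (3). Suppose first that the order inside $\Gamma$ is uniform, and generate the order in $\pi_1$ by independent uniform variables $U_i\in[0,1]$. The rows of $a$ sum to zero, so
$$T_\Gamma=\sum_{i<j\text{ in }\Gamma}a_{ij}\big(\operatorname{sgn}(U_j-U_i)-2(U_j-U_i)\big).$$
Each summand has mean zero given either of its variables. A product of four summands therefore has mean zero unless every index is repeated, and so $ET_\Gamma^4\lesssim r^4$.

By (F1), the density of the actual order with respect to the uniform one has second moment at most $(1+O(\beta^2r^2))^{3r}=O(1)$. Cauchy–Schwarz gives $E[T_\Gamma^2\mid\mathcal F]\lesssim r^2$. Hence $\operatorname{Var}(\bar T(\pi_1)\mid\mathcal F)\lesssim1/(nr)\le\beta^2/Q$.

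This proves (12), so the test errs with probability $O(Q^{-1/2})$. The algorithm outputs the sample it has identified. The error bound follows from Lemma 4(ii) and Markov's inequality. ◀

Above the threshold, the better sample no longer helps.

▶ **Theorem 18.** *For every $\delta>0$ and every sufficiently large constant $K$, the following holds. Let $\sigma$ be uniform, and suppose that (9) holds and $\beta_1\ge K\beta^\star$. Then no algorithm identifies $\pi_1$ with probability above $1/2+\delta$. Moreover, every estimate $\hat\sigma$ satisfies $\kappa(\hat\sigma,\sigma)=\Omega(n\min(n,1/\beta_2))$ with probability at least $1/2-\delta$.*

**Proof.** Under $\mathcal P_\infty$, the probability of $(\pi_1,\pi_2)$ is proportional to $e^{-\beta_2\kappa(\pi_1,\pi_2)}$. This is symmetric in the two samples, so every rule succeeds with probability $1/2$. By Theorem 15, every rule succeeds under $\mathcal P_{\beta_1}$ with probability at most $1/2+O(K^{-1/2})$.

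Apply this to the rule that picks the sample closer to $\hat\sigma$. Whenever the rule fails, $\kappa(\hat\sigma,\pi_1)\ge\kappa(\pi_1,\pi_2)/2$, and therefore
$$\kappa(\hat\sigma,\sigma)\ge\tfrac12\kappa(\pi_2,\sigma)-\tfrac32\kappa(\pi_1,\sigma).$$
By Lemma 4(ii) and (9), the right side is $\Omega(nL_0)$ with probability $1-O(1/K)$. ◀

As an example, let $\beta_2=n^{-1/2}$, so that $\beta^\star=1+o(1)$. If $\beta_1$ is a small constant, Theorem 17 gives Kendall error $O(n)$. If $\beta_1$ is raised to a large constant, the first sample becomes more accurate, yet Theorem 18 forces error $\Omega(n^{3/2})$ with probability nearly $1/2$. The better sample could be recognized only through its own mistakes.
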